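# Regret Analysis of Budget Convex Optimization with One-Sided Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the budget convex optimization problem of Bachoc et al. (2022a,b) when only one endpoint of each fuzzy evaluation is revealed and the accuracy is unknown. Upper endpoints always inflate the cumulative regret by a polynomial factor. Lower endpoints are as good as whole intervals in dimension one. In dimension $d$, they cost a polynomial factor exactly when the accuracy exponent $\alpha\in(0,1)$ exceeds $2/(1+\sqrt{4d-3})$. We determine both polynomial factors up to constants.

## 1 Setting

This section describes the problem, the question, and the answer.

Let $\mathcal X\subset\mathbb R^d$ be a known convex body. The unknown objective $f:\mathcal X\to\mathbb R$ is convex and continuous, with a minimizer $x^\star$, minimum $f^\star$, and range $M:=\max f-f^\star$. As in the regret bound of Bachoc et al. (2022b), each round carries one unit of budget.

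**Optimization Protocol 1.** For $t=1,2,\dots$:

1. The optimizer queries $X_t\in\mathcal X$.
2. The environment chooses, possibly adaptively, an interval $J_t=[J_t^-,J_t^+]$ containing $f(X_t)$.
3. The optimizer observes $J_t$ (*full feedback*), or only $J_t^-$ (*lower feedback*), or only $J_t^+$ (*upper feedback*), or only a point of $J_t$ chosen by the environment (*point feedback*). The type of feedback is fixed and known.

**Assumption 1.** For some $c\ge0$ and $\alpha>0$, all intervals satisfy $|J_t|\le c\,\mathfrak B_t^{-\alpha}$, where $\mathfrak B_t:=\#\{s\le t:X_s=X_t\}$.

The cumulative regret is $R_T:=\sum_{t\le T}(f(X_t)-f^\star)$. For $d=1$ and full feedback, Bachoc et al. (2022b) bound the regret of Dyadic Search by a constant times $T^{1-\alpha}(c\ln(MT)+1)+M$. Their algorithm needs neither $c$ nor $\alpha$, because it reads the accuracy off the intervals.

Many computations, however, certify only one endpoint. Partial sums of a positive series and dual bounds approach their limit from below, while the value of the best solution found so far approaches it from above. We ask: *which endpoint does an optimizer need in order to adapt to an unknown accuracy?*

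Outside Theorem 1, we take $\alpha\in(0,1)$ and $f:\mathcal X\to[0,1]$. A *$(c,\alpha)$-environment* is such an $f$ together with a rule for choosing intervals that satisfies Assumption 1. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d$ and $\alpha$.

If $c\in[1,T^\alpha]$ is known, the minimax regret has order $cT^{1-\alpha}$ under all four types of feedback (see Remark 1 and Theorem 4). We therefore define the *price of adaptation*
$$
\Pi_T(K):=\inf_{\text{optimizers}}\ \sup_{1\le c\le K}\ \sup_{(c,\alpha)\text{-environments}}\frac{\mathbb E R_T}{cT^{1-\alpha}},
$$
where the optimizer may randomize and knows $\alpha$, $K$ and $T$. Set
$$
q:=\frac1{1+(d-1)\alpha},\qquad \kappa:=\alpha-q,\qquad \alpha_d:=\frac{2}{1+\sqrt{4d-3}} .
$$
Then $\kappa$ has the sign of $\alpha-\alpha_d$, and
$$
(d-1)q\alpha=1-q. \tag{1}
$$
For $K\ge2$ and $T\ge K^{1+1/\alpha}$, we prove the following on every convex body.

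| Feedback | $\Pi_T(K)$ |
|---|---|
| full | $\asymp1$ |
| lower, $d=1$ | $\asymp1$ |
| lower, $d\ge2$, $\alpha<\alpha_d$ | $\lesssim(\ln K)^{\alpha}$ |
| lower, $d\ge2$, $\alpha=\alpha_d$ | $\lesssim(\ln K)^{2\alpha}$ |
| lower, $d\ge2$, $\alpha>\alpha_d$ | $\asymp K^{\alpha-1/(1+(d-1)\alpha)}$ |
| upper or point | $\asymp K^{\alpha}$ |

For example, when $\alpha=1/2$, lower endpoints suffice up to logarithms in dimensions $d\le3$, and they cost $K^{(d-3)/(2d+2)}$ when $d\ge4$. The same threshold governs adaptation to an unknown $\alpha$ (Corollary 1). We do not know whether the logarithms in the table are necessary, and we do not optimize the dependence on $d$.

**Earlier work.** The model is due to Bachoc et al. (2022a,b, 2024), who use full feedback. For univariate convex optimization with centered stochastic noise, logarithm-free rates were obtained by Carpentier et al. (2026) for the optimization error, and by Gao and Gao for the regret (as reported by He and Zhang, 2026). Those results do not cover adversarial errors of unknown size. Jamieson and Talwalkar (2016) and Fiegel et al. (2020) adapt to such errors at a logarithmic cost, but they evaluate only a final recommendation.

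For finitely many arms, an asymmetry between the two directions of convergence appears in Heidari et al. (2016). Polynomial costs of adapting to smoothness were found by Locatelli and Carpentier (2018) and Hadiji (2019). Our lower bound uses their principle that small regret on one instance limits exploration. The ratio $\Pi_T$ is modeled on Carmon and Hinder (2024). We know of no earlier result in which the usefulness of one-sided evaluations depends on the dimension.

## 2 Optimistic Dyadic Search and Audited Search

We now give two deterministic algorithms for lower feedback.

### 2.1 Dimension one

Rescale so that $\mathcal X=[0,1]$, and let $A_j:=2^{-j}\mathbb Z\cap[0,1]$. At any moment, $\mathfrak B(x)$ denotes the number of past queries at $x$, and $L(x)$ denotes the latest answer at $x$, with $L(x)=-\infty$ if there is none.

Lower bounds alone never prove that a point is suboptimal, so no part of the domain can be deleted. We keep the recycling of dyadic points from Dyadic Search, but replace deletions by repeated optimistic descents through the meshes.

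**Algorithm 1 (Optimistic Dyadic Search).** For epochs $n=1,2,4,\dots$, let $w_0$ be the output of the previous epoch, or $1/2$ if $n=1$. For steps $j=1,2,\dots$:

1. Let $S_j:=\{w_{j-1}\}\cup\{z\in A_j:|z-w_{j-1}|\le5\cdot2^{-j}\}$.
2. While the leftmost minimizer $x$ of $L$ on $S_j$ has $\mathfrak B(x)<n$, query $x$. Let $w_j$ be the minimizer at which this loop stops.
3. If some $z$ queried in this epoch satisfies $\mathfrak B(z)^2|z-w_j|\ge6n^22^{-j}$, end the epoch with output $w_j$.

The algorithm uses none of $c,\alpha,M,T$.

### 2.2 Higher dimensions

Let $\varepsilon_k:=2^{-k}$ and $\eta:=1/(d(d+1))$. For a nondegenerate simplex $\Sigma$ with ordered vertices $p_0,\dots,p_d$, let $V_\Sigma$ be the matrix with columns $p_i-p_0$, and put $\|v\|_\Sigma:=\|V_\Sigma^{-1}v\|_\infty$. We use two facts about this norm.

- The ball of radius $\eta$ around the barycenter of $\Sigma$ lies in $\Sigma$.
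- If $\Sigma$ has maximal volume among the simplices with vertices in a compact set $Y$, then $\operatorname{diam}_\Sigma(\operatorname{conv}Y)\le2$. Indeed, Cramer's rule gives $\|y-p_0\|_\Sigma\le1$ on $Y$, as for the barycentric spanners of Awerbuch and Kleinberg (2008).

A *state* is a pair $(\lambda,\Sigma)$, where $\lambda$ estimates $f^\star$ and $\Sigma\subset\mathcal X$ estimates the shape of a sublevel set. The initial state has $\lambda_0:=1$ and a simplex $\Sigma_0$ of maximal volume in $\mathcal X$. In this subsection and its analysis, $w_k$ is the first vertex of $\Sigma_k$. The algorithm uses three subroutines.

**Test.** To test $x$ with threshold $\theta$ and cap $n\ge1$, query $x$ up to $\lceil n\rceil$ times. *Reject* $x$ as soon as an answer exceeds $\theta$, and *accept* it if none does. Points outside $\mathcal X$ are rejected without a query.

**Refinement at level $k\ge1$, with cap $n$.** Let
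$$
Z:=\{w_{k-1}+V_{\Sigma_{k-1}}u:\ u\in\tfrac{\eta}{20}\mathbb Z^d,\ \|u\|_\infty\le20\}.
$$

1. Test every point of $Z$ at each threshold $\lambda_{k-1}+j\varepsilon_k$, $j=-7,\dots,1$. Let $\theta$ be the smallest of these at which some point is accepted, and set $\lambda_k:=\theta+2\varepsilon_k$.
2. Test every point of $Z$ at threshold $\lambda_k$. Let $\Sigma_k$ be a simplex of maximal volume whose vertices were accepted in this step.

The refinement *fails* if $\theta$ or a nondegenerate $\Sigma_k$ does not exist. It makes $\lesssim1$ tests, and all its thresholds, including $\lambda_k$, are at most $\lambda_{k-1}+3\varepsilon_k$.

**Audit $(k,i)$, for $0\le i\le k$, with cap $n_i$.** Put
$$
D:=2^{k-i},\qquad N:=D^{(d-1)q},\qquad s:=\tfrac12D^{-q},\qquad o:=(1-s)w_k+s\bar p,
$$
where $\bar p$ is the barycenter of $\Sigma_i$. Let $h$ be the largest power of two not exceeding $s\eta$. For $r\in\{0,h,2h,4h,\dots,64\}$, define the shell
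$$
Y_r:=\{o+V_{\Sigma_i}u:\ u\in h\mathbb Z^d,\ \|u\|_\infty=r\}.
$$

1. Test the vertices of $\Sigma_i$ with threshold $\lambda_k+5\varepsilon_i$ and cap $Nn_i$.
2. Test the points of $Y_{64}$ with threshold $\lambda_k+4\varepsilon_i$ and cap $n_i$.
3. Test the points of all other shells with threshold $\lambda_k-6\varepsilon_i$ and cap $n_i$.

The audit *passes* if all tests in step 1 accept and all others reject. For $d\ge2$, the shells contain $\lesssim1+\sum_r(r/h)^{d-1}\lesssim N$ points.

Informally, step 1 bounds $f$ from above on $\Sigma_i$. If $w_k$ were far from optimal, convexity would then produce a tube of low values starting at $o$, and the shells are fine enough to meet every such tube.

**Algorithm 2 (Audited Search).** The inputs are $\alpha$ and a power of two $K\ge2$. Start with the guess $\hat c:=1$. A *run* with guess $\hat c$ proceeds as follows.

1. Set $n_k:=(\hat c/\varepsilon_k)^{1/\alpha}$ and $Q:=\sum_{j=0}^{\log_2(K/\hat c)}2^{j\kappa/\alpha}$.
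2. Query $w_0$ for $\lceil Qn_0\rceil$ rounds.
3. For levels $k=1,2,\dots$:
   - Perform the refinement at level $k$ with cap $n_k$.
   - Perform all audits $(k,i)$ with $2^{k-i}\le K/\hat c$.
   - Query $w_k$ for $\lceil Qn_k\rceil$ rounds.

As soon as a refinement or an audit fails, a new run starts from the initial state with guess $2\hat c$.

## 3 Cumulative Regret Analysis

For $\alpha<1$, our first result removes the logarithm from the bound of Bachoc et al. (2022b), while discarding all upper endpoints.

**Theorem 1.** There is a universal constant $C$ such that, for $d=1$, every convex continuous $f$, all $c\ge0$ and $\alpha>0$, and every $T$, Algorithm 1 satisfies, under Assumption 1,
$$
R_T\le C\Big(M+\sum_{k=1}^{T-1}\min\{M,ck^{-\alpha}\}\Big).
$$

*Proof.* Translate so that $f^\star=0$. Define $\psi(0):=M$, $\psi(k):=\min\{M,ck^{-\alpha}\}$ for $k\ge1$, and $\Psi:=\sum_{k<T}\psi(k)$. At all times,
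$$
L(x)\le f(x)\le\max\{L(x),0\}+\psi(\mathfrak B(x)).
$$

Fix an epoch $n$, during which all counts are at most $n$. Put $G_n:=f(w_0)$ and $H_n:=G_n+\psi(n)$, and let $\ell_j$ be the value of $L(w_j)$ at the end of step $j\ge1$. Since $w_j$ is not queried again in this epoch and belongs to $S_{j+1}$,
$$
G_n\ge\ell_1\ge\ell_2\ge\cdots,\qquad \ell_j\le\min_{S_j}f .
$$
In particular, $f(w_j)\le H_n$ for all $j\ge0$. A point $z$ is queried in step $j$ only when $L(z)\le L(w_{j-1})\le G_n$. If it had been queried $k$ times before, this gives
$$
f(z)\le G_n+\psi(k). \tag{2}
$$

**Claim 1.** Epoch $n$ ends after at most $C_1n$ rounds, for a universal constant $C_1$.

*Proof of Claim 1.* For all large $j$, the set $S_j$ contains a point that has never been queried, and step $j$ queries it. Once two distinct points have been queried, their larger distance to $w_j$ is bounded below. The stopping condition therefore holds at some step.

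Each step takes at most $12n$ rounds. Suppose that the last step is $j+1\ge2$. At the end of step $j$, every $z$ queried in the epoch satisfies $\mathfrak B(z)^2|z-w_j|<6n^22^{-j}$.

For an integer $i\ge0$, at most $4+11i$ of these points lie within distance $2^{i-j}$ of $w_j$. They consist of $w_0$, at most three points of $A_{j-i}$, and at most eleven points from each of the last $i$ steps. Grouping the points by the least such $i$, the epoch has length at most
$$
12n+\sum_{i\ge0}(4+11i)\sqrt{12}\,2^{-i/2}n .\qquad\square
$$

**Claim 2.** Let $\mu_n:=\max_{1\le k\le n}(k/n)^2\psi(k-1)$. Then $G_{2n}\le G_n/4+2\mu_n$.

*Proof of Claim 2.* Let $m$ be the last step. We have $G_{2n}\le\max\{\ell_m,0\}+\psi(n)$ and $\psi(n)\le\mu_n$, so we may assume that $\ell_m>\psi(n)$.

We show by induction that $|w_j-x^\star|\le2\cdot2^{-j}$ for $j\le m$. This is clear for $j=0$. If it holds for $j-1$, then $S_j$ contains every point of $A_j$ within distance $2^{-j}$ of $x^\star$. Whenever $|z-x^\star|\ge2^{-j}$, one such point lies between $x^\star$ and $z$, so convexity gives
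$$
\ell_j\le\frac{2^{-j}}{|z-x^\star|}f(z). \tag{3}
$$
If $|w_j-x^\star|>2\cdot2^{-j}$, taking $z=w_j$ would give $\ell_j\le(\ell_j+\psi(n))/2$, contrary to $\ell_j\ge\ell_m>\psi(n)$. This completes the induction.

Now let $z$ be a point that triggers the stopping condition, and let $k:=\mathfrak B(z)$. Then $|z-x^\star|\ge(6(n/k)^2-2)2^{-m}\ge4(n/k)^22^{-m}$. By (2) and (3),
$$
\ell_m\le\tfrac14(k/n)^2\big(G_n+\psi(k-1)\big)\le\tfrac14(G_n+\mu_n).\qquad\square
$$

Call a query at $z$ during epoch $n$ *expensive* if $f(z)>4H_n$.

**Claim 3.** The expensive queries among the first $T$ have total regret at most $107\,\Psi$.

*Proof of Claim 3.* Fix $g\in2^{\mathbb Z}$, and consider an expensive query at some $z>x^\star$ with $g<f(z)\le2g$, made in step $j$ of epoch $n$. Let $a<b$ be the points to the right of $x^\star$ with $f(a)=g/2$ and $f(b)=g$. They depend only on $g$. By convexity, $z\in(b,b+2(b-a)]$.

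Since $f(w_{j-1})\le H_n<g/2$, we have $w_{j-1}<a$. Hence $z\in A_j$ and $5\cdot2^{-j}>b-a$. The meshes are nested, so over all epochs there are at most ten such points $z$. The same holds to the left of $x^\star$.

By (2), an expensive query at one of these points, preceded by $k$ queries there, requires $\psi(k)>3g/4$. The total regret is therefore at most
$$
20\sum_{k<T}\ \sum_{g<4\psi(k)/3}2g\le\tfrac{320}3\Psi .\qquad\square
$$

It remains to bound the other queries. Only epochs $n\le2T$ can have started by time $T$, so by Claim 1 these queries cost at most $4C_1\sum_{n\le2T}nH_n$, where $n$ ranges over powers of two. Since $\psi$ is nonincreasing,
$$
\sum_{n\le T}n\mu_n\le\sum_{n\le T}\frac2n\sum_{k=1}^nk\psi(k-1)\le4\Psi .
$$
Claim 2 reads $2nG_{2n}\le\frac12nG_n+4n\mu_n$, which gives $\sum_{n\le2T}nG_n\le2M+32\Psi$. Also $\sum_{n\le2T}n\psi(n)\le M+8\Psi$. As $M\le\Psi$, the theorem follows. ∎

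We turn to general $d$, setting $f:=+\infty$ outside $\mathcal X$. Under lower feedback, a test with threshold $\theta$ and cap $n$ has three properties.

- **(T1)** If it rejects $x$, then $f(x)>\theta$.
- **(T2)** If it accepts $x$, then $f(x)\le\theta+cn^{-\alpha}$.
- **(T3)** Its regret is at most $1+n(\theta-f^\star)_++cn^{1-\alpha}$, even if it is interrupted.

For (T3), suppose that the test makes $j+1\ge2$ queries. Then $j\le n$, and the $j$-th answer shows that $f(x)\le\theta+cj^{-\alpha}$. We use this for $j$ of the queries and bound the remaining one by $1$.

Call a test *$\varepsilon$-accurate* if it satisfies (T1) and acceptance implies $f(x)\le\theta+\varepsilon$. Write $F(r):=\{f\le f^\star+r\}$. A state $(\lambda,\Sigma)$ is *correct at level $k$* if
$$
0\le\lambda-f^\star\le4\varepsilon_k,\qquad \Sigma\subset F(5\varepsilon_k),\qquad \operatorname{diam}_\Sigma F(\varepsilon_k)\le4 .
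$$
The initial state is correct at level $0$. For $b\ge1$, convexity gives $F(br)\subset x^\star+b(F(r)-x^\star)$, so a correct state also satisfies
$$
\operatorname{diam}_\Sigma F(b\varepsilon_k)\le4b. \tag{4}
$$

**Lemma 1.** If the state at level $k-1$ is correct and the tests are $\varepsilon_k$-accurate, then the refinement at level $k$ succeeds and returns a correct state.

*Proof.* Write $\varepsilon:=\varepsilon_k$ and use the norm of $\Sigma_{k-1}$. The set $F(10\varepsilon)$ contains $\Sigma_{k-1}$ and has diameter at most $20$ by (4). So $Z$ contains all points of its underlying lattice that lie in $F(\varepsilon)$.

The set $F(\varepsilon)$ contains $x^\star+\frac1{10}(\Sigma_{k-1}-x^\star)$, and hence a ball of radius $\eta/10$ around some point $x_0$. For each $x\in F(\varepsilon)$, it then contains the ball of radius $\eta/20$ around $(x+x_0)/2$. This ball contains a whole lattice cell that contains its center. Therefore
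$$
\tfrac12\big(F(\varepsilon)+x_0\big)\subset\operatorname{conv}\big(Z\cap F(\varepsilon)\big). \tag{5}
$$

Since $0\le\lambda_{k-1}-f^\star\le8\varepsilon$, one threshold in step 1 lies in $[f^\star+\varepsilon,f^\star+2\varepsilon)$, and the points of $Z\cap F(\varepsilon)$ are accepted at it. No point is accepted at a threshold below $f^\star-\varepsilon$. Thus $\varepsilon\le\lambda_k-f^\star\le4\varepsilon$.

The points accepted in step 2 consequently include $Z\cap F(\varepsilon)$ and lie in $F(5\varepsilon)$. By (5), $\Sigma_k$ is nondegenerate, and its maximality gives $\operatorname{diam}_{\Sigma_k}F(\varepsilon)\le4$. ∎

**Theorem 2.** Let $d\ge2$ and $1\le c\le K$. In every $(c,\alpha)$-environment with lower feedback, and for every $T$, Algorithm 2 satisfies
$$
R_T\lesssim cT^{1-\alpha}\cdot
\begin{cases}
(\ln 2c)^{\alpha}&\text{if }\alpha<\alpha_d,\\
(\ln K)^{2\alpha}&\text{if }\alpha=\alpha_d,\\
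K^{\kappa}&\text{if }\alpha>\alpha_d.
\end{cases}
$$

*Proof.* We first show that a valid guess survives. We then show that an invalid guess is harmless for as long as it survives.

**Claim 4.** A run with $\hat c\ge c$ never fails.

*Proof of Claim 4.* Tests with cap $n_i$ are $\varepsilon_i$-accurate, so by Lemma 1 all refinements succeed and all states are correct. Consider audit $(k,i)$.

Step 1 accepts, because $f\le f^\star+5\varepsilon_i\le\lambda_k+5\varepsilon_i$ on $\Sigma_i$. A point accepted in step 2 would belong to $F(9\varepsilon_i)$, as does $o$. This is impossible, since their distance is $64$ and the diameter is at most $36$ by (4). A point accepted in step 3 would have value at most $\lambda_k-5\varepsilon_i<f^\star$. $\square$

All guesses therefore satisfy $\hat c<2c$ and $\hat c\le K$. In particular, $\varepsilon_k<2cn_k^{-\alpha}$ in every run.

**Claim 5.** In any run, if $k=0$ or all audits at level $k$ pass, then $\lambda_k-f^\star\le80cn_k^{-\alpha}$.

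*Proof of Claim 5.* Put $\Gamma:=\lambda_k-f^\star$, which we may assume is positive. We always have $\Gamma\le1+3\sum_{j\ge1}\varepsilon_j=4$. This settles the case $k=0$.

Let $D\ge1$ be the least power of two with $D\ge c/\hat c$. Then $D<2c/\hat c$ and $D\le K/\hat c$. If $D>2^k$, then $cn_k^{-\alpha}>1$ and we are done. Otherwise, audit $(k,i)$ with $2^{k-i}=D$ has passed. By (T2) and (1),
$$
f(w_k)\le\lambda_k+\varepsilon_i,\qquad
\max_{\Sigma_i}f\le\lambda_k+5\varepsilon_i+DN^{-\alpha}\varepsilon_i\le\lambda_k+6D^q\varepsilon_i .
$$

For $\tau\in[0,1]$, let $y_\tau:=o+\tau(1-s)(x^\star-w_k)$. Since $h\le s\eta$, every $z$ with $\|z-y_\tau\|_{\Sigma_i}\le h$ has the form
$$
z=(1-s)\big((1-\tau)w_k+\tau x^\star\big)+sp\qquad\text{with }p\in\Sigma_i .
$$
Such a point belongs to $\mathcal X$, and by convexity
$$
f(z)\le\lambda_k+4\varepsilon_i-\tau\Gamma/2. \tag{6}
$$
If $\|y_\tau-o\|_{\Sigma_i}$ equals a shell radius $r$, rounding coordinates toward zero produces such a $z$ in $Y_r$.

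Let $\ell:=\|y_1-o\|_{\Sigma_i}$. If $\ell\ge64$, then (6) holds at a point of $Y_{64}$, which could not have been rejected. Hence $\ell<64$.

If $\ell<h$, take $z=o$ and $\tau=1$. Otherwise, take a shell radius $r\in(\ell/2,\ell]$ and $\tau=r/\ell$. In both cases, (6) holds with $\tau\ge1/2$ at a point rejected in step 3. By (T1), $-6\varepsilon_i<4\varepsilon_i-\Gamma/4$. Thus $\Gamma<40D\varepsilon_k\le80cn_k^{-\alpha}$. $\square$

**Claim 6.** The first $T'$ rounds of any run have regret $\lesssim Q^\alpha c\,T'^{\,1-\alpha}$.

*Proof of Claim 6.* The initial queries at $w_0$ cost at most $\min\{T',2Qn_0\}\le(2Q)^\alpha\hat c\,T'^{\,1-\alpha}$.

Suppose that level $k\ge1$ starts. By Claim 5 at level $k-1$, all thresholds of its refinement, including $\lambda_k$, exceed $f^\star$ by $\lesssim cn_k^{-\alpha}$. By (T3) and $c\ge1$, the refinement costs $\lesssim cn_k^{1-\alpha}$.

The thresholds of audit $(k,i)$ exceed $f^\star$ by $\lesssim cn_i^{-\alpha}$. This audit makes $d+1$ tests with cap $Nn_i$ and $\lesssim N$ tests with cap $n_i$. Whether or not it passes, its cost is
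$$
\lesssim cNn_i^{1-\alpha}=cn_k^{1-\alpha}D^{(d-1)q-(1-\alpha)/\alpha}=cn_k^{1-\alpha}D^{\kappa/\alpha},
$$
where we used (1). Together, the audits cost $\lesssim Qcn_k^{1-\alpha}$. If they all pass, then $f(w_k)-f^\star\le81cn_k^{-\alpha}$, so the final queries at $w_k$ obey the same bound.

These bounds grow geometrically in $k$. The last level to start satisfies $Qn_{k-1}\le T'$, so their sum is $\lesssim Qc(T'/Q)^{1-\alpha}$. $\square$

We now sum over runs. If $\kappa>0$, then $Q^\alpha\lesssim(K/\hat c)^\kappa$, and the sum over $\hat c=1,2,4,\dots$ is geometric. If $\kappa<0$, then $Q\lesssim1$, and if $\kappa=0$, then $Q\le\log_2(2K)$. In these two cases, there are at most $\log_2(4c)$ runs, and by concavity their lengths $T_j$ satisfy $\sum_jT_j^{1-\alpha}\le(\log_24c)^\alpha T^{1-\alpha}$. ∎

**Remark 1.** Under full feedback, in any dimension, omit the audits, set $Q=1$, and double $\hat c$ whenever $|J_t|>\hat c\,\mathfrak B_t^{-\alpha}$. Until this happens, the tests are accurate and the states are correct. Level $k$ then costs $\lesssim\hat cn_k^{1-\alpha}$, and a run costs $\lesssim\hat cT^{1-\alpha}$. Summing over runs gives $R_T\lesssim cT^{1-\alpha}$ for all $c\ge1$. If $c$ is known, the same rate follows under point feedback, by widening each answer by $c\,\mathfrak B_t^{-\alpha}$ on both sides.

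Without (T1), audits are not available. We instead let the guess decrease, and limit the budget spent under each guess.

**Theorem 3.** Let $d\ge1$ and $T\ge K\ge2$. Under point feedback, there is a deterministic optimizer with $R_T\lesssim K^\alpha cT^{1-\alpha}$ in every $(c,\alpha)$-environment with $1\le c\le K$.

*Proof.* Put
$$
m:=T/K,\qquad \hat c_k:=\min\{K,\varepsilon_km^\alpha/2\},\qquad n_k:=(2\hat c_k/\varepsilon_k)^{1/\alpha}.
$$
Perform refinements at levels $k=1,2,\dots$ with caps $n_k$, subtracting $\hat c_kj^{-\alpha}$ from the $j$-th answer of each test. Stop at the first failure, or before the first level with $\hat c_k<1$. From then on, query the point $w_k$ of the last state obtained.

These modified tests satisfy (T2) and (T3) with $c+\hat c_k$ in place of $c$. If $\hat c_k\ge c$, they are $\varepsilon_k$-accurate. Let $k^\star$ be the last level with $\hat c_k\ge c$, or $0$ if there is none. Then $\varepsilon_{k^\star}<4cm^{-\alpha}$.

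By Lemma 1, all states up to level $k^\star$ are correct. By (T3), a level $k\le k^\star$ costs at most a constant times
$$
n_k\varepsilon_k=\min\{(2K)^{1/\alpha}\varepsilon_k^{1-1/\alpha},\,m\varepsilon_k\}.
$$
This is the minimum of an increasing and a decreasing geometric sequence that cross at the value $2Km^{1-\alpha}$. These levels therefore cost $\lesssim Km^{1-\alpha}$ in total.

There are at most $\log_2(2K)$ later levels. Each has $n_k=m$, $\hat c_k<c$, and thresholds at most $f^\star+7\varepsilon_{k^\star}$, so each costs $\lesssim cm^{1-\alpha}$. The final point has gap $\lesssim cm^{-\alpha}$, by correctness if its level is $k^\star$ and by (T2) otherwise. Hence $R_T\lesssim Kcm^{1-\alpha}+Tcm^{-\alpha}=2K^\alpha cT^{1-\alpha}$. ∎

## 4 Lower Bounds

In this section we show that the polynomial factors above cannot be improved, even by randomized optimizers. The hard instances hide a descending valley inside a cone.

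**Lemma 2.** Let $0<\alpha\le\beta<1$, $K\ge1$, $\Lambda\ge2$ and $\rho,\Delta>0$ satisfy
$$
\Lambda\Delta\le\tfrac14,\qquad \Lambda(2\rho)^\alpha\Delta^{1-\alpha}\le K/2. \tag{7}
$$
Assume either upper feedback, or lower feedback with $d\ge2$ and
$$
(\Lambda/2)^{d-1}\ge16\rho(4\Delta)^{1/\beta-1}. \tag{8}
$$
If an optimizer has $\mathbb ER_T\le\rho$ in every $(1,\beta)$-environment, then $\mathbb ER_T\ge\frac14(T\Delta/d-2\rho)$ in some $(K,\alpha)$-environment.

*Proof.* By John's theorem, after an affine change of coordinates, $\mathcal X$ lies between the Euclidean balls of radii $1/d$ and $1$ centered at the origin. Put $g(x):=\Delta\|x\|_2$ and $f_0:=\frac12+g$. The *reference environment* has objective $f_0$, and at the $k$-th query at $x$ it chooses the interval $[f_0(x)-\frac12k^{-\beta},f_0(x)]$.

Let $k_x$ be the number of queries at $x$ in $T$ rounds against this environment. By Markov's inequality, the event
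$$
E:=\Big\{\sum_xk_xg(x)\le2\rho\Big\}
$$
has probability at least $1/2$. On $E$, for all $1\le k\le k_x$,
$$
\Lambda g(x)\le\Lambda\min\{\Delta,2\rho/k\}\le\Lambda\Delta^{1-\alpha}(2\rho/k)^\alpha\le\tfrac K2k^{-\alpha}. \tag{9}
$$

Draw a uniform unit vector $u$, independently of the optimizer's randomness, and define
$$
f_u(x):=\tfrac12-\Delta\langle u,x\rangle+
\begin{cases}0&\text{under upper feedback,}\\ \Lambda\Delta\,\|x-\langle u,x\rangle u\|_2&\text{under lower feedback.}\end{cases}
$$
This function is convex, takes values in $[0,1]$, and satisfies $f_0-2g\le f_u\le f_0+\Lambda g$. Its environment reveals the reference answer whenever that is the appropriate endpoint of an interval of length at most $Kk^{-\alpha}$ containing $f_u(x)$. Otherwise it uses the interval $\{f_u(x)\}$. It is thus a $(K,\alpha)$-environment.

**Claim 7.** Fix the optimizer's randomness so that $E$ holds. With probability at least $1/2$ over $u$, the two environments produce the same transcript up to time $T$.

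*Proof of Claim 7.* It suffices to check that all answers in the reference transcript are admissible for $f_u$. Under upper feedback, this follows from $0\le f_0-f_u\le2g$ and (9).

Under lower feedback, (9) gives
$$
f_u(x)-\big(f_0(x)-\tfrac12k^{-\beta}\big)\le\tfrac K2k^{-\alpha}+\tfrac12k^{-\beta}\le Kk^{-\alpha}.
$$
It remains to check that no answer exceeds $f_u(x)$. Call a queried point *exposed* if $k_x^{-\beta}<4g(x)$. At any other point, all answers are at most $f_0-2g\le f_u$.

An exposed point has $k_xg(x)>\frac14(4g(x))^{1-1/\beta}\ge\frac14(4\Delta)^{1-1/\beta}$. So on $E$ there are at most $8\rho(4\Delta)^{1/\beta-1}$ exposed points.

At such a point, $f_u(x)<f_0(x)$ is possible only if the angle $\varphi$ between $x$ and $u$ satisfies $\sin\varphi<2/\Lambda$. The density of $\sin\varphi$ on $[0,1]$ is proportional to $v^{d-2}(1-v^2)^{-1/2}$. Rescaling $v$ shows that $\mathbb P(\sin\varphi<a)\le a^{d-1}$ for $a\le1$. A union bound and (8) finish the proof. $\square$

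Thus, with probability at least $1/4$, the event $E$ holds and the transcripts agree. Since $f_u\ge\frac12-g$ and $f_u(u/d)=\frac12-\Delta/d$, the regret against $f_u$ is then at least $T\Delta/d-2\rho$. Regret is always nonnegative, so averaging over $u$ proves the lemma. ∎

**Theorem 4.** Let $K\ge2$ and $T\ge K^{1+1/\alpha}$. Then $\Pi_T(K)\ge1/2$ under every type of feedback. Moreover, $\Pi_T(K)\gtrsim K^\alpha$ under upper or point feedback, and $\Pi_T(K)\gtrsim K^\kappa$ under lower feedback when $d\ge2$.

*Proof.* The first statement uses the two-function argument of Bachoc et al. (2022a, Theorem 2). Let $\phi$ be an affine map from $\mathcal X$ onto $[-1,1]$, and let $c\le T^\alpha$. For $T$ rounds, both functions $\frac12\pm\frac c2T^{-\alpha}\phi$ can be answered with the interval of length $cT^{-\alpha}$ centered at $\frac12$. Their regrets sum to $cT^{1-\alpha}$, so one has expectation at least $cT^{1-\alpha}/2$.

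Upper feedback is a special case of point feedback, so it suffices to treat upper and lower feedback. Put $p:=0$ in the first case and $p:=q$ in the second. Suppose that an optimizer achieves the ratio $P:=\xi K^{\alpha-p}$ for all $c\in[1,K]$. Take
$$
\beta:=\alpha,\qquad \rho:=PT^{1-\alpha},\qquad \Delta:=8dPKT^{-\alpha},\qquad \Lambda:=2K^p .
$$
Then
$$
\Lambda\Delta=16d\,\xi K^{1+\alpha}T^{-\alpha}\le16d\,\xi,\qquad \rho^\alpha\Delta^{1-\alpha}=(8d)^{1-\alpha}\xi K^{1-p}.
$$
Under lower feedback, the second identity and (1) also give $\rho\Delta^{1/\alpha-1}\asymp\xi^{1/\alpha}(\Lambda/2)^{d-1}$.

If $\xi$ is small enough in terms of $d$ and $\alpha$, Lemma 2 therefore applies. It yields a $(K,\alpha)$-environment with $\mathbb ER_T\ge\frac14(8PK-2P)T^{1-\alpha}>PKT^{1-\alpha}$, a contradiction. ∎

This completes the table of Section 1. Finally, we consider a known constant and an unknown exponent. Say that an optimizer, which may know $T$, *attains* $\alpha$ if its worst expected regret over $(1,\alpha)$-environments is at most $T^{1-\alpha+o(1)}$.

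**Corollary 1.** Let $a\in(0,1)$. Under lower feedback, a single optimizer can attain all $\alpha\in(0,a]$ if and only if
$$
a\le\frac2{1+\sqrt{4d-3}} .
$$
Under upper feedback, no optimizer attains two distinct exponents in $(0,1)$.

*Proof.* For lower feedback and $d=1$, use Theorem 1. Now let $d\ge2$ and $a\le\alpha_d$. Run Algorithm 2 with exponent $a$ and the least power of two $K\ge\max\{2,T^a\}$. Up to time $T$, every $(1,\alpha)$-environment with $\alpha\le a$ is a $(T^{a-\alpha},a)$-environment. Theorem 2 then gives $R_T=O(T^{1-\alpha}(\ln T)^{2a})$.

Conversely, suppose that an optimizer attains two exponents $\alpha<\beta$. For a small $\delta>0$, put $K:=1$, $\rho:=T^{1-\beta+\delta}$ and $\Delta:=T^{-\alpha+\delta}$. Then
$$
\Delta\le\rho^\alpha\Delta^{1-\alpha}=T^{-\alpha(\beta-\alpha)+\delta}.
$$
Under upper feedback, (7) holds with $\Lambda=2$ for all large $T$. Under lower feedback, choose $\Lambda$ so that (8) is an equality. It then has order
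$$
T^{\frac{(1-\beta)(\beta-\alpha)+\delta}{(d-1)\beta}} .
$$
Thus (7) holds for small $\delta$ and large $T$, provided that $(d-1)\alpha\beta+\beta>1$. If $a>\alpha_d$, this condition is met by $\beta=a$ and any $\alpha<a$ close enough to $a$.

In both cases, Lemma 2 gives expected regret of order at least $T^{1-\alpha+\delta}$ in a $(1,\alpha)$-environment, a contradiction. ∎
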